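# On RIP Submatrices in Compressive Sensing via ℓ₁-Minimization: Counterexamples and Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Y. Zhang derived recoverability and stability of ℓ₁-minimization from the Kashin–Garnaev–Gluskin (KGG) inequality, without the Restricted Isometry Property (RIP). For an $m\times n$ matrix, the inequality says that every nonzero null vector has a squared ℓ₁-to-ℓ₂ ratio of order at least $m/L$, where $L=1+\log(n/m)$. We ask how many columns of such a matrix can be made to satisfy RIP, with a fixed constant, by row operations and column scaling. Trivially, $m$ columns can.

We give three answers. (a) For $L\le m/16$, there is a KGG matrix in which only $O(m)$ columns can be given RIP of order $k$, for $C\sqrt{mL}\le k\le m$. Repairing a larger set takes, up to a constant factor, as many new measurements as building an RIP matrix from nothing. (b) For $n$ polynomial in $m$, there is a KGG matrix in which only $O(m\log^2m)$ columns can be given RIP of order $\log m$. (c) For $n=\lfloor m^\gamma\rfloor$ with $\gamma>1$ fixed, and $C\le k\le c\log m/(\log\log m)^2$, every KGG matrix has $m^{1+c/(k\log\log m)}$ columns that can be given RIP of order $k$. This is sharp, up to the constant in the exponent, once the KGG inequality is weakened by a fixed power of $L$.

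**Key words.** Compressive sensing, ℓ₁-minimization, KGG inequality, restricted isometry, preconditioning, column selection.

## 1 Introduction

### 1.1 Can RIP be Restored?

In compressive sensing, a sparse signal $\bar x\in\mathbb R^n$ is encoded as $b=A\bar x$, where $A\in\mathbb R^{m\times n}$ has rank $m<n$, and decoded by minimizing $\|x\|_1$ subject to $Ax=b$. Zhang [20] analyzed this scheme through the quantity

$$s(A)=\min\{\|v\|_1^2/\|v\|_2^2:\ Av=0,\ v\ne0\}.$$

All signals with fewer than $s(A)/4$ nonzeros are recovered. By the work of Kashin [15] and of Garnaev and Gluskin [12], most matrices satisfy the *KGG inequality*

$$s(A)\ge c\,m/L,\qquad L=1+\log(n/m),\tag{1}$$

and this order is the best possible when $L\le m$.

The more common analysis uses RIP [6]. Let $\kappa_k(B)$ be the ratio of the largest to the smallest value of $\|Bx\|_2^2$ over unit vectors with at most $k$ nonzeros, with $\kappa_k(B)=\infty$ if the smallest is zero. Thus $\kappa_k(B)\le K$ means that, after $B$ is multiplied by a scalar,

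$$\|x\|_2^2\le\|Bx\|_2^2\le K\|x\|_2^2\quad\text{whenever }\|x\|_0\le k.\tag{2}$$

This is RIP of order $k$ with parameter $(K-1)/(K+1)$.

Zhang argued that RIP is dispensable because replacing $A$ by $GA$ can destroy it without changing the null space [20, §4.3]. This leaves open whether RIP is merely hidden. It might reappear after a good choice of $G$, a rescaling of the columns, and the removal of bad columns. Since $n$ enters (1) only through a logarithm, a tiny fraction of the columns, say $m(n/m)^{0.01}$ of them, would still give an RIP matrix of optimal order. We therefore study

$$N_{k,K}(A)=\max\{|I|:\ \kappa_k(GA_ID)\le K\text{ for some }G\in\mathbb R^{m\times m}\text{ and diagonal }D\},$$

where $A_I$ consists of the columns indexed by $I$. Inverting a nonsingular $m\times m$ submatrix shows that always

$$N_{k,K}(A)\ge m.\tag{3}$$

### 1.2 Current Results on Recovery without RIP

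RIP of order $k$ with a small parameter implies $s(A)\ge ck$; see Kashin and Temlyakov [16]. Recovery without RIP is known for heavy-tailed matrices [8, 10] and for correlated normal matrices [5, 19]. Those results concern the RIP of the given matrix.

The closest earlier work is by Cahill, Chen and Wang [4]. They construct a subspace that has the null space property but is not the null space of any matrix with RIP parameter below $1/\sqrt2$. Their subspace contains a vector with a bounded ℓ₁-to-ℓ₂ ratio, so it does not satisfy (1). Also, their obstruction disappears when a few columns, as many as the sparsity level, are deleted.

Column selection is the subject of the restricted invertibility theorem [3], which selects at most $m$ columns. The search for large regular subsets is also the theme of metric Ramsey theory [2]. We know of no earlier bounds on $N_{k,K}(A)$ under (1).

### 1.3 Contributions of this Paper

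Fix $K>1$. Theorem 1 shows that, under (1), the trivial bound (3) cannot be improved by more than a constant factor when $k\ge C\sqrt{KmL}$ and $L\le m/16$. If $L/m$ is small and the constant in (1) may depend on $K$ and $\varepsilon$, the factor is $1+\varepsilon$. The same theorem bounds the number of new measurements needed to restore RIP.

Theorems 2 and 3 treat small orders. For $n=\lfloor m^\gamma\rfloor$ they locate, up to powers of $\log\log m$, a transition at $k=\log m$. Well below it, every KGG matrix hides an RIP matrix whose number of columns exceeds $m$ by more than any polylogarithmic factor. Above it, some KGG matrices do not.

### 1.4 Notation and Organization

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\sigma_j$ is the $j$-th largest singular value (zero beyond the rank). A *standard normal* matrix has independent $\mathcal N(0,1)$ entries. The orthogonal projection onto a subspace $\mathcal E$ is $P_{\mathcal E}$. We set $c_0=1/20000$; no constant is optimized.

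Section 2 collects the tools for our examples. Sections 3 and 4 treat large and small orders, respectively, and Section 5 lists what remains open.

## 2 Correlated Normal Matrices and Low-Rank Approximation

### 2.1 Preliminaries

We use three classic facts about a standard normal $\Gamma\in\mathbb R^{m\times q}$; see [11, 13].

- If $f$ is $\ell$-Lipschitz in the Frobenius norm, then $f(\Gamma)$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2\ell^2)}$.
- If $q\ge m$, then $\mathbf E\,\sigma_m(\Gamma)\ge\sqrt q-\sqrt m$ and $\mathbf E\,\sigma_1(\Gamma)\le\sqrt q+\sqrt m$.
- (Gordon) For a compact set $\mathcal T$ of unit vectors and a standard normal vector $g$, we have $\mathbf E\min_{z\in\mathcal T}\|\Gamma z\|_2\ge\sqrt{m/2}-\mathbf E\max_{z\in\mathcal T}g^Tz$.

Both of our examples have the form

$$A=\Gamma\Phi=\Gamma_0+\Gamma_1W,\qquad \Phi=\begin{pmatrix}\mathrm{Id}_n\\ W\end{pmatrix},\tag{4}$$

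where $W$ is fixed and $\Gamma=[\Gamma_0\ \Gamma_1]$ is standard normal with $m$ rows. Almost surely $A$ has rank $m$. The next lemma is a variant of the bound of Raskutti, Wainwright and Yu [19].

**Lemma 1.** *If the columns of $\Phi$ have squared norms at most $\Lambda$, then $s(A)\ge m/(200\Lambda^2L)$ with probability at least $1-e^{-m/25}$.*

*Proof.* Let $s=m/(200\Lambda^2L)$; we may assume $s\ge1$. Let $\mathcal T$ consist of the unit vectors $\Phi v$ with $\|v\|_1\le\sqrt s\|v\|_2$. For these, $\|v\|_2\le1$ and $\|v\|_1\le\sqrt s$. With $\xi=\Phi^Tg$ and any $a>0$,

$$g^T\Phi v\le a\sqrt{\Lambda s}+\|(|\xi|-a\sqrt\Lambda)_+\|_2 .$$

Each $\xi_i$ is normal with variance at most $\Lambda$, so $\mathbf E(|\xi_i|-a\sqrt\Lambda)_+^2\le\Lambda e^{-a^2/2}$. Take $a^2=2\log(25\Lambda n/m)\le8\Lambda L$. Then each term on the right has mean at most $\sqrt m/5$. Hence $\mathbf E\min_{\mathcal T}\|\Gamma z\|_2\ge0.3\sqrt m$, and concentration shows that this minimum is positive with the stated probability. □

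### 2.2 Flat Matrices

We must handle all $G$ at once. Call a matrix $F$ with $m$ columns *$t$-flat* if $t\|F\|_2^2\le\|F\|_F^2$. A $t$-flat matrix is also flat for every smaller parameter, and every matrix is 1-flat.

**Lemma 2.** *Let $Y$ be fixed and let $\Gamma$ be standard normal with $m$ rows.*

*(a) If $\sigma_{4m}(Y)\ge a$, then with probability at least $1-e^{-tm/8}$, every $t$-flat $F$ satisfies $\|F\Gamma Y\|_F^2\ge a^2m\|F\|_F^2/4$.*

*(b) If $Y$ has $q\ge m$ columns and $\|Y\|_2\le a$, then with probability at least $1-e^{-tq/2}$, every $t$-flat $F$ satisfies $\|F\Gamma Y\|_F^2\le9a^2q\|F\|_F^2$.*

*Proof.* By the singular value decomposition and rotation invariance, it suffices to take $Y=a\,\mathrm{Id}_q$, with $q=4m$ in (a). For $\|F\|_F=1$ we have $\sigma_m(\Gamma)\le\|F\Gamma\|_F\le\sigma_1(\Gamma)$. The infimum and supremum of $\|F\Gamma\|_F$ over such $t$-flat $F$ are $t^{-1/2}$-Lipschitz in $\Gamma$. Their means are at least $\sqrt m$ in (a) and at most $2\sqrt q$ in (b). Apply concentration with deviations $\sqrt m/2$ and $\sqrt q$. □

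**Lemma 3.** *Let $B=GM+R$, where $M$ has $m$ rows, and let $t\ge1$ be an integer. There is a $t$-flat $F$ such that $\|FMx\|_2\le\|Bx\|_2$ for all $x$, and $\operatorname{rank}(B-FM)\le\operatorname{rank}R+t$.*

*Proof.* Let $P$ project onto the orthogonal complement of the range of $R$. Obtain $F$ from $PG$ by lowering its first $t$ singular values to $\sigma_t(PG)$. Then $F$ is $t$-flat, and $F=QPG$ with $\|Q\|_2\le1$ and $\operatorname{rank}(\mathrm{Id}-Q)\le t$. Both claims follow from $FM=QPB$. □

### 2.3 A Rank Bound

The following is a robust form of the usual packing bound on the number of measurements; compare [9, 11].

**Lemma 4.** *Let $B$ have $q\ge k\ge2$ columns and satisfy (2). If $\|E\|_F^2\le q/32$, then for an absolute constant $c_1\in(0,1)$,*

$$\operatorname{rank}(B-E)\ge\max\left\{\frac k2,\ \frac{c_1k\log(eq/k)}{\log(2K)}\right\}.$$

*Proof.* Let $\rho$ be this rank. On the $k$ columns where $E$ is smallest, the Eckart–Young theorem gives $k-\rho\le k/32$. This proves the first bound, and also the second if $q<100k$.

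Otherwise let $j=\lfloor k/2\rfloor$ and $b=\lfloor q/j\rfloor$. Split the $jb$ columns where $E$ is smallest into $j$ blocks of size $b$. Consider the $(2b)^j$ vectors with one entry $\pm1$ in each block and zeros elsewhere. The average of $\|Ex\|_2^2$ over them is at most $j/32$, so at least half satisfy $\|Ex\|_2\le\sqrt j/4$.

The fraction that agree with a given vector on at least $j/2$ blocks is at most $2^j(2b)^{-j/2}$. From the good half we can therefore select greedily at least $\frac12(b/2)^{j/2}$ vectors at mutual distance at least $\sqrt j$. Their images under $B-E$ are $\sqrt j/2$ apart and have norms at most $(\sqrt K+1/4)\sqrt j$. Comparing volumes gives $\frac12(b/2)^{j/2}\le(6\sqrt K)^\rho$, which implies the second bound. □

## 3 RIP of Large Order

### 3.1 The Trivial Bound is Sharp

**Theorem 1.** *There are absolute constants $c>0$ and $C\ge1$ with the following property. If $m<n$ and $L\le m/16$, there is a rank-$m$ matrix $A\in\mathbb R^{m\times n}$ with $s(A)\ge c_0m/L$ such that, whenever*

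$$K\ge1,\qquad C\sqrt{KmL}\le k\le m,\qquad N=|I|\ge CKm,\tag{5}$$

*every matrix $B=GA_ID+R$ with $D$ diagonal and $\kappa_k(B)\le K$ satisfies*

$$\operatorname{rank}R\ge\frac{c\,k\log(eN/k)}{\log(2K)}.\tag{6}$$

*Here $G$ may have any number of rows. In particular, $N_{k,K}(A)<CKm$ for $k$ in this range.*

**Remark 1.** If $m'$ arbitrary rows are appended to $A_I$ before the row operations and scaling, the result has the form $GA_ID+R$ with $\operatorname{rank}R\le m'$. For fixed $K>1$, a standard normal matrix with $O(k\log(eN/k))$ rows has $\kappa_k\le K$ on its own [1]. By (6), the rows of $A$ save at most a constant factor. Yet if $L^3/m$ is small, the range (5) includes sparsity levels at which $A$ already recovers every signal.

**Corollary 1.** *For $K\ge1$ and $0<\varepsilon<1$ there is $c'=c'(K,\varepsilon)>0$ such that, if $m<n$ and $L\le c'm$, some rank-$m$ matrix $A\in\mathbb R^{m\times n}$ satisfies $s(A)\ge c'm/L$ and*

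$$m\le N_{k,K}(A)\le(1+\varepsilon)m\qquad\text{for all }k\ge C\sqrt{KmL}.$$

### 3.2 Proofs

We use (4) with a sparse $W$. Sparse matrices fail RIP when tested on the sign patterns of their own rows, an idea found in Chandar [7] and in Nelson and Nguyen [18]. We need this failure on every large set of columns, and in more directions than $G$ can remove. Put

$$p=16m,\qquad d=256L\le p.$$

**Lemma 5.** *There is $W\in\{0,\pm d^{-1/2}\}^{p\times n}$, with at most $8d$ nonzeros per column, that has the following property. For every index set $J$ with $\nu=|J|/p\ge16$, some $8m$ rows of $W_J$ have at most $2\nu d$ nonzeros each and form a matrix $X_J^T$ with $\sigma_{4m}(X_J^TX_J)\ge\nu/64$.*

*Proof.* Draw a $p\times2n$ matrix $W$ with independent symmetric entries in $\{0,\pm d^{-1/2}\}$, each nonzero with probability $d/p$. Fix $J$, let $r=\nu d$, and reveal the rows of $\sqrt d\,W_J$ in order. Let $w$ be the next row, and let $P$ project onto the span of the earlier rows. Call $w$ *good* if

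$$r/2\le\|w\|_2^2\le2r\quad\text{and}\quad\|Pw\|_2^2\le r/4 .$$

By the Chernoff bound, the first condition fails with probability at most $2e^{-r/8}$. Given the support $S$ of $w$, averaging over the signs yields

$$\mathbf E\,e^{\|Pw\|_2^2/4}=\mathbf E\,\mathbf E_g\,e^{w^TPg/\sqrt2}\le\mathbf E_g\,e^{\|(Pg)_S\|_2^2/4}=\det(\mathrm{Id}-P_{SS}/2)^{-1/2}\le2^{\operatorname{tr}(P_{SS})/2}.$$

Since $2^{x/2}-1\le x/2$ on $[0,1]$ and $\operatorname{tr}P\le p$, the average of the last expression over $S$ is at most $e^{d/2}$. So the second condition fails with probability at most $e^{d/2-r/16}\le e^{-r/32}$.

Thus at least $p/2$ rows are bad with probability at most

$$2^p(3e^{-r/32})^{p/2}\le4^pe^{-4L|J|}\le e^{-3L|J|}.$$

There are at most $e^{Lj}$ sets of size $j\ge16p$. Hence, with probability above $1/2$, every $J$ has $8m$ good rows. By two applications of Markov's inequality, with probability at least $3/4$ some $n$ columns have at most $8d$ nonzeros each. Fix an outcome with both properties and keep those columns.

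For $8m$ good rows, Gram–Schmidt gives $\det(X_J^TX_J)\ge(\nu/4)^{8m}$. The trace is at most $16m\nu$, so the $4m$ largest eigenvalues have product at most $(4\nu)^{4m}$. The next eigenvalue is therefore at least $\nu/64$. □

**Proof of Theorem 1**

Define $A$ by (4), with $W$ from Lemma 5. Extend the columns of each $X_J$ by zeros to $\mathbb R^n$. Then $X_J^TX_J$ is a row submatrix of $\Phi X_J$. We claim that, with positive probability, $s(A)\ge c_0m/L$ and

$$\|FAX_J\|_F^2\ge2^{-14}\nu^2m\|F\|_F^2\quad\text{if }\nu=|J|/p\ge16\text{ and }F\text{ is }\nu d\text{-flat},\tag{7}$$

$$\|F(\Gamma_0)_J\|_F^2\le9|J|\,\|F\|_F^2\quad\text{if }|J|\ge m\text{ and }F\text{ is }4L\text{-flat},\tag{8}$$

$$\|F\Gamma_1\|_F^2\le9p\|F\|_F^2\quad\text{for all }F.\tag{9}$$

Indeed, Lemma 1 applies with $\Lambda=9$. By Lemma 2, each of (7) and (8) fails for a given $J$ with probability at most $e^{-2L|J|}$, and (9) fails with probability at most $e^{-p/2}$. There are at most $e^{Lj}$ sets of size $j\ge m$. Since $m\ge16$, the failure probabilities sum to less than one. Fix such an $A$.

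Let $B=GA_ID+R$ be scaled to satisfy (2). Set $\nu=\lceil2^{27}K\rceil$ and $t=\lceil\nu d\rceil$. For $C$ large, (5) gives

$$N\ge2\nu p,\qquad k^2\ge64\nu dp,\qquad k\ge k^2/m\ge1024\nu d.\tag{10}$$

Take $F$ from Lemma 3 with $M=A_ID$. Let $\theta$ be a median of the numbers $|D_{ii}|$, and put $\tau=\theta^2\|F\|_F^2$.

*Step 1: the columns with large scale force $\tau$ to be small.* Suppose $\theta>0$. Choose $J\subset I$ of size $\nu p$ on which $|D_{ii}|\ge\theta$. Each column $x$ of $X_J$ has at most $2\nu d\le k$ nonzeros and $\|x\|_2^2\le2\nu$. Applying (2) to the vector with entries $x_i/D_{ii}$, $i\in J$, gives $\|FAx\|_2^2\le2K\nu/\theta^2$. Summing over the $8m$ columns and using (7), we obtain

$$\tau\le2^{18}K/\nu\le2^{-9}.\tag{11}$$

This also holds if $\theta=0$.

*Step 2: the columns with small scale are close to a low-rank matrix.* Now let $J=\{i\in I:|D_{ii}|\le\theta\}$ and $q=|J|\ge N/2$. Write the corresponding block of $D$ as $\theta\Delta$, with $\Delta$ diagonal and $\|\Delta\|_2\le1$.

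Call a row of $W_J$ *heavy* if it has more than $64dq/k$ nonzeros. There are at most $k/8$ heavy rows. Let $W'$ be $W_J$ with these rows set to zero, and let $P$ project onto the orthogonal complement of the corresponding columns of $F\Gamma_1$. Define

$$E=\theta PFA_J\Delta=E_0+ZW'\Delta,\qquad E_0=\theta PF(\Gamma_0)_J\Delta,\qquad Z=\theta PF\Gamma_1 .$$

By (8) and (9), $\|E_0\|_F^2\le9q\tau$ and $\|Z\|_F^2\le9p\tau$.

Each column of $\Delta W'^T$ splits into disjoint $k$-sparse pieces. By (10), their number is at most $1+64dq/k^2\le2q/(\nu p)$. We also have $\|Ey\|_2\le\|B_Jy\|_2$ for all $y$, and $\|W'\|_F^2\le8q$. So (2) and the Cauchy–Schwarz inequality give

$$\|E\Delta W'^T\|_F^2\le16Kq^2/(\nu p).$$

In the trace inner product, therefore,

$$\|E\|_F^2=\langle E,E_0\rangle+\langle E\Delta W'^T,Z\rangle\le\tfrac12\|E\|_F^2+\tfrac92q\tau+12q\sqrt{K\tau/\nu}.$$

By (11), $\|E\|_F^2\le q(9\cdot2^{-9}+24\cdot2^{-18})<q/32$.

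*Step 3: comparing ranks.* By Lemma 3 and (10),

$$\operatorname{rank}(B_J-E)\le\operatorname{rank}R+t+k/8\le\operatorname{rank}R+k/4.$$

By Lemma 4 the left side is at least $k/2$, so $\operatorname{rank}R$ is at least half of the left side. The second bound in Lemma 4 now gives (6). □

**Proof of Corollary 1**

Let $m'=\lfloor\varepsilon m/(CK)\rfloor$ and $n'=n-m+m'$. Then $L'=1+\log(n'/m')\le Lm/m'$. For small $c'$, Theorem 1 supplies an $m'\times n'$ matrix $A'$. Put $A=\operatorname{diag}(A',\mathrm{Id}_{m-m'})$, so that $s(A)=s(A')\ge c_0(m'/m)^2m/L$.

Suppose $\kappa_k(GA_ID)\le K$. Then $I$ contains at most $CKm'\le\varepsilon m$ of the first $n'$ indices. For $k\le m'$ this follows from Theorem 1, because $m'L'\le mL$. For $k>m'$ it follows from $\operatorname{rank}A'=m'$. There are fewer than $m$ other indices. □

## 4 RIP of Small Order

### 4.1 An Example and a Converse

**Theorem 2.** *For $K,\gamma>1$ there is $C=C(K,\gamma)$ such that, if $m,k\ge C$, $m<n\le m^\gamma$ and $0<s\le c_0m/L$, then some rank-$m$ matrix $A\in\mathbb R^{m\times n}$ with $s(A)\ge s$ satisfies*

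$$N_{k,K}(A)\le CmL^2\exp\left(\frac{CL}{k\log(m/(sL))}\right).\tag{12}$$

**Theorem 3.** *For $K>1$ there is $c=c(K)>0$ with the following property. Let $A\in\mathbb R^{m\times n}$ have rank $m<n$ and $s(A)\ge s$, where $0<s\le m$. Put $\lambda=\log(2m/s)$. If $k\ge2$ and $k^2\lambda\le cs$, then*

$$N_{k,K}(A)\ge\frac{cs}{k^4\lambda}\left(\frac ns\right)^{c/(k\lambda)}.\tag{13}$$

**Corollary 2.** *Fix $K,\gamma>1$ and $a\ge1$, and let $n=\lfloor m^\gamma\rfloor$. Let $N^*$ be the minimum of $N_{k,K}(A)$ over rank-$m$ matrices with $s(A)\ge c_0m/L^a$. There are $c,C>0$, depending only on $K,\gamma,a$, such that for large $m$ and $C\le k\le c\log m/(\log\log m)^2$,*

$$m^{1+c/(k\log\log m)}\le N^*\le\begin{cases}m^{1+C/(k\log\log m)},&a>1,\\ m^{1+C/k},&a=1.\end{cases}$$

*For large $m$ and $k\ge\log m$, we have $m\le N^*\le Cm\log^2m$.*

*Proof.* Here $L$ has order $\log m$ and $\lambda$ has order $\log\log m$. The quantity $\log(m/(sL))$ has order $\log\log m$ if $a>1$ and is constant if $a=1$. In the first range of $k$, the exponential factors in (12) and (13) absorb the polylogarithmic ones. The last claim follows from (3) and (12). □

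### 4.2 Proof of Theorem 2

Fix an integer $M>2\cdot10^6K\gamma\log(2K)/c_1$. Choose $C$ so large that $k\ge2M$ and $M\lceil L\rceil\le\sqrt m$. Let $\Lambda=(m/(200sL))^{1/2}\ge10$, and note that $\log\Lambda$ has the same order as $\log(m/(sL))$. Put

$$h=\min\{\lfloor k/(2M)\rfloor,\lceil L\rceil\},\qquad H=\min\{\lfloor h\log\Lambda\rfloor,\lceil L\rceil\},\qquad b=\lceil(n/m)^{1/H}\rceil,$$

$$r=\lceil5000K(h+1)\rceil\le k,\qquad t=\lceil64r\log n\rceil\le10^6K\gamma h\log m .$$

Take $m$ complete $b$-ary trees of height $H$, and identify the column indices with $n$ of their leaves. Let $\rho_j=(1+1/h)^j$. Give $W$ one row for each node of height $j\ge1$: the indicator of the indices below that node, multiplied by

$$\sqrt{\rho_j-\rho_{j-1}}=\sqrt{\rho_j/(h+1)}.$$

Define $A$ by (4). The columns of $\Phi$ have squared norm $\rho_H\le\Lambda$, so $s(A)\ge s$ with the probability given in Lemma 1.

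Given $4m$ distinct nodes of height $j\ge1$, we form two kinds of test matrix, each with one column per node.

- In a *sum matrix* $X$, each column is the indicator of $r$ indices below its node. Then $\Phi X$ contains $r\sqrt{\rho_j/(h+1)}\,\mathrm{Id}_{4m}$ as a row submatrix.
- In a *difference matrix* $X'$, each column is $e_i-e_{i'}$ for two indices below its node. Then the columns of $\Phi X'$ have disjoint supports and squared norms at most $2\rho_j$.

There are at most $2Hn^{4mr}$ choices in all, and Lemma 2 fails for each with probability at most $n^{-8mr}$. We can therefore fix $A$ with $s(A)\ge s$ such that, for all choices and all $t$-flat $F$,

$$\|FAX\|_F^2\ge\frac{r^2\rho_jm}{4(h+1)}\|F\|_F^2,\qquad\|FAX'\|_F^2\le72\rho_jm\|F\|_F^2.\tag{14}$$

Let $B=GA_ID$ satisfy (2), so that $D$ is nonsingular. Take $F$ from Lemma 3, applied to $A_ID$. Call a node *full* if at least $2r$ elements of $I$ lie below it. We claim that every height has fewer than $8m$ full nodes.

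Suppose that height $j$ has $8m$ full nodes. For each, record the $r$-th largest $|D_{ii}|$ below it, and let $\theta>0$ be a median of the recorded values. The upper $4m$ nodes give a sum matrix $X$ that uses only indices with $|D_{ii}|\ge\theta$. The lower $4m$ nodes give a difference matrix $X'$ that uses only indices with $|D_{ii}|\le\theta$. By (2), $\|FAX\|_F^2\le4mKr/\theta^2$, so (14) gives

$$\theta^2\rho_j\|F\|_F^2\le16K(h+1)/r.$$

Regard $X'$ as having rows indexed by $I$. The columns of $D^{-1}X'$ have disjoint supports of size two and squared norms at least $2/\theta^2$. Normalize them to obtain $U$. Then $BU$ has $4m$ columns and satisfies (2) at order $Mh$. For $E=FA_IDU$ we have $\operatorname{rank}(BU-E)\le t$ and

$$\|E\|_F^2\le36\theta^2\rho_jm\|F\|_F^2\le576mK(h+1)/r\le4m/32.$$

Since $Mh\le\sqrt m$, Lemma 4 yields $t\ge c_1Mh\log m/(2\log(2K))$. This contradicts the choice of $M$ and proves the claim.

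Each element of $I$ lies at or below a node that is not full and is either a root or a child of a full node. Hence

$$|I|\le2r(m+8mHb)\le36\,mrHe^{L/H}.$$

Both $r$ and $H$ are $O(L)$. Moreover, either $H=\lceil L\rceil$ or $H\ge k\log\Lambda/(8M)$. This gives (12). □

### 4.3 Proof of Theorem 3

We show that if no large RIP submatrix exists, many columns can be shortened by projecting out a small subspace. The bound on $s(A)$ limits how often this can be repeated.

**Lemma 6.** *Let $A$ have rank $m$ and $s(A)\ge s$, with $20\le s\le m$. After left multiplication by a nonsingular matrix, its columns $a_i$ have norms at most one, and every subspace of dimension at most $s/10$ has fewer than $s/4$ columns at squared distance less than $s/(32m)$ from it.*

*Proof.* Make the ellipsoid of least volume containing all $\pm a_i$ the unit ball. John's theorem [14] gives weights $w_i\in[0,1]$ with $\sum w_i=m$ and $\sum w_ia_ia_i^T=\mathrm{Id}$.

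Let $\|x\|_0\le s/4$, $y=Ax$ and $z_i=w_ia_i^Ty$. Then $Az=y$, $\|z\|_2\le\|y\|_2$ and $\|z\|_1\le\sqrt m\|y\|_2$. As $x-z$ is a null vector,

$$\sqrt s\,(\|x\|_2-\|y\|_2)\le\|x-z\|_1\le\tfrac12\sqrt s\,\|x\|_2+\sqrt m\,\|y\|_2 .$$

So any $j=\lfloor s/4\rfloor$ columns have squared singular values at least $s/(16m)$. By the Eckart–Young theorem, their squared distances to a subspace of dimension at most $s/10\le j/2$ sum to at least $js/(32m)$. □

Fix $\delta=(K-1)/(K+1)$ and $\omega=\delta^2/(32k)$. For a sequence of $\ell$ unit vectors, $2\le\ell\le k$, let $\pi_i$ be the squared norm of the projection of the $i$-th vector onto the span of its predecessors. Call the sequence a *chain* if $\pi_i\ge\omega/k$ for all $i\ge2$, and $\pi_i\ge\omega$ for at least $2\ell/7$ values of $i$.

**Lemma 7.** *If the Gram matrix of at most $k$ unit vectors differs from the identity by more than $\delta$ in Frobenius norm, then some of them can be ordered into a chain.*

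*Proof.* Pass to a minimal such family. Its proper subfamilies have Gram matrices of spectral norm at most 2.

Let $a=8\omega$. Repeatedly delete a vector whose squared inner products with the other remaining vectors sum to at most $2a$. The sum over all pairs initially exceeds $\delta^2/2=2ak$, so some vectors survive. Join two survivors $u,u'$ by an edge of weight $\min\{(u^Tu')^2,a\}$ whenever $(u^Tu')^2\ge a/k$. Every vertex then has weighted degree at least $a$.

Take a connected component, with $\ell\ge2$ vertices. Order it by always choosing next a vertex of largest total weight to those already chosen. This is the maximum adjacency ordering of [17]. Call that total the *back weight* of the vertex. It is at least $a/k$ for every vertex but the first.

Call a vertex *light* if its back weight is below $a/4$, and let $\ell_0$ count the light vertices. Each of them sends weight at least $3a/4$ to later vertices. Any vertex receives at most $5a/4$ from earlier light vertices: it had less than $a/4$ just before the last of them was chosen, and that one adds at most $a$. A light vertex receives less than $a/4$. Hence

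$$3\ell_0\le\ell_0+5(\ell-\ell_0),$$

so $\ell-\ell_0\ge2\ell/7$. Finally, the bound on Gram matrices shows that $\pi_i$ is at least half the back weight. The ordering is thus a chain. □

**Lemma 8.** *Let $k\le h\le N$ be integers and $\beta=(\omega h/(48k^2N))^4$. For any nonempty finite family of unit vectors, at least one of the following holds.*

*(i) For some subspace $\mathcal E$ of dimension at most $3h$, at least a fraction $\beta$ of the members $b$ satisfy $\|P_{\mathcal E}b\|_2^2\ge\omega/2$.*

*(ii) Some $N$ members, after a common orthogonal projection and normalization, form a matrix with $\kappa_k\le K$.*

*Proof.* Suppose (i) fails. Let $\mu$ be the uniform distribution on the family, and write $S(\mathcal F)=\{b:\|P_{\mathcal F}b\|_2^2\ge\omega/2\}$. Let $\mathcal E_0$ be spanned by $h$ leading eigenvectors of $\mathbf E_\mu bb^T$ (or be the whole space, if its dimension is smaller). The remaining eigenvalues are at most $1/h$. Let $Q$ project onto $\mathcal E_0^\perp$. Below, $\mathcal F$ ranges over subspaces of $\mathcal E_0^\perp$ of dimension at most $k$.

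Start with $Z=S(\mathcal E_0)$. While some $\mathcal F$ has $\mu(S(\mathcal F)\setminus Z)>\beta k/h$, add $S(\mathcal F)$ to $Z$. After at most $\lceil h/k\rceil$ additions, $Z\subset S(\mathcal E)$ for a subspace of dimension at most $3h$, so $\mu(Z)<\beta$. The process must therefore stop before making that many additions, with $\mu(Z)<1/2$.

Draw $b$ from $\mu$ conditioned on $b\notin Z$, and put $u=Qb/\|Qb\|_2$. Since $\|Qb\|_2^2\ge1/2$, we have $\mathbf E\|P_{\mathcal F}u\|_2^2\le4k/h$. With $\eta=4k^2/(\omega h)$, Markov's inequality and the stopping rule give

$$\mathbf{Prob}(\|P_{\mathcal F}u\|_2^2\ge\omega/k)\le\eta,\qquad\mathbf{Prob}(\|P_{\mathcal F}u\|_2^2\ge\omega)\le2\beta k/h\le\beta\eta.$$

Take $2N$ independent copies of $u$. Note that $\beta=(12N\eta)^{-4}$. Conditioning successively on predecessors, we find that the expected number of chains among the copies is at most

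$$\sum_{\ell\ge2}(2N)^\ell\,2^{\ell-1}\eta^{\ell-1}\beta^{2\ell/7}\le2N\sum_{\ell\ge2}3^{-(\ell-1)}=N.$$

Choose an outcome with at most $N$ chains, and delete one vector from each. At least $N$ vectors remain. By Lemma 7, the Gram matrix of any $k$ of them has its eigenvalues in $[1-\delta,1+\delta]$. In particular they come from distinct members, and (ii) holds. □

**Proof of Theorem 3**

Normalize $A$ as in Lemma 6, and set

$$T=\lceil(2/\omega)\log(64m/s)\rceil,\qquad h=\lfloor s/(30T)\rfloor,\qquad N=N_{k,K}(A)+1.$$

Here $T$ has order $k\lambda$. For small $c$, the hypothesis and (3) ensure $s\ge20$ and $k\le h\le N$.

Starting from the zero subspace and all indices, we construct subspaces $\mathcal E_j$ and index sets $I_j$ such that

$$\dim\mathcal E_j\le3hj,\qquad|I_j|\ge\beta^jn,\qquad\operatorname{dist}(a_i,\mathcal E_j)^2\le(1-\omega/2)^j\quad(i\in I_j).$$

Given these, apply Lemma 8 in $\mathcal E_j^\perp$ to the normalized nonzero projections of the columns in $I_j$. (If there are none, change nothing.) Alternative (ii) would give $N_{k,K}(A)\ge N$, so (i) holds. Add its subspace to $\mathcal E_j$. Keep the indices counted in (i), together with those whose projection was zero. This completes the inductive step.

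At $j=T$, the dimension is at most $s/10$ and the squared distances are at most $s/(64m)$. Lemma 6 forces $\beta^Tn\le s$, that is,

$$N\ge\frac{\omega h}{48k^2}\left(\frac ns\right)^{1/(4T)}.$$

Since $N\le2N_{k,K}(A)$ and $\omega h/k^2$ has order $s/(k^4\lambda)$, this is (13). □

## 5 Conclusions

The subspace-based theory of [20] cannot be reduced to RIP by choosing a better representation or a better set of columns. For fixed $K$ and orders above a constant multiple of $\sqrt{mL}$, an optimal null space guarantees, up to a constant factor, no more RIP columns than full rank does. For polynomial $n$ and orders well below $\log m$, it guarantees many more.

Two gaps remain when $n=\lfloor m^\gamma\rfloor$. For $\log m\le k\le C\sqrt{mL}$, we place the extremal number of columns only between $m$ and $Cm\log^2m$. For small $k$ and the exact KGG order, the exponents of $N^*/m$ in Corollary 2 differ by a factor $\log\log m$. Our examples are also random, and we give no explicit construction.
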